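# THE MINIMAX COST OF CHANGING THE GROUP SIZE IN TRANSDUCTIVE CALIBRATION FROM ADDITIVE GROUP SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bootstrapped transductive conformal prediction calibrates a threshold for a test group of any size by recombining individual calibration scores. We determine how much of this flexibility survives when only group scores are available. Individual scores are i.i.d. with an arbitrary atomless law, and a group score is their sum. We observe the scores of $M\ge2$ groups of size $k$, made from $m=kM$ samples. For test groups of size $n$, the minimax expected error in the sample-conditional coverage of a single threshold is

$$\min\Big\{1,\ \sqrt{\tfrac nm}+\mathbf 1\{k\nmid n\}\Big(\tfrac1{\sqrt n}+\sqrt{\tfrac{k}{n\log M}}\Big)\Big\},$$

up to factors depending only on the confidence level. The error therefore has order $M^{-1/2}$ for $n=2k$, but order $\min(k,\log M)^{-1/2}$ for $n=k+1$ and $k\ge2$. The lower bound covers every resampling or merging scheme that returns a threshold. The upper bound rests on a stability theorem for convolution powers that needs no moment, smoothness or characteristic-function assumption.

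## 1 INTRODUCTION

Transductive conformal prediction builds one prediction set for the labels of a whole test group (Vovk, 2013). Its split version sums negative log-probabilities over the group and compares the sum with a threshold learned from calibration groups of the same size (Behboodi et al., 2025).

*Quantile Merging for Bootstrapped Transductive Conformal Prediction* (Anonymous, 2026) addresses test groups whose size is chosen later. It resamples individual scores into groups of the required size and merges several such folds. Its Propositions 3.1 and 3.2 reduce the merging rules to a single threshold. For test groups of size one, its Proposition 4.3 shows that merging brings the variance of conditional coverage down to order $1/m$.

We ask how far this approach can be taken. In particular, does it need the individual scores? A deployed system may have logged only group scores, or may receive only securely aggregated sums. Resampling scores of groups of size $k$ reaches the sizes $k,2k,3k,\dots$. One might expect a better algorithm to interpolate between these sizes at little cost. We show that no algorithm does so uniformly over score laws, and we find the exact order of the cost.

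**Notation.** Products and powers of measures are convolutions, and a law is identified with its CDF. We write $\hat\mu(t)=\int e^{\mathrm i tx}d\mu(x)$, $\|\mu\|$ for the total variation norm, and $\|\mu\|_K=\sup_x|\mu((-\infty,x])|$. Then $\|\mu\nu\|_K\le\|\mu\|_K\|\nu\|$. The concentration function is $Q(H,\tau)=\sup_xH([x,x+\tau])$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Preliminaries.** Individual scores are i.i.d. from an unknown atomless law $F$. The data are independent group scores $V_1,\dots,V_M\sim F^k$, with $M\ge2$ and $m=kM$. A *rule* maps the data, and possibly auxiliary randomness, to a threshold $\tilde q$. An independent test group of size $n$ is covered when its score is at most $\tilde q$. The sample-conditional coverage is thus $U=F^n(\tilde q)$. For $\alpha\in(0,1)$, put

$$R_\alpha(M,k,n)=\inf_{\tilde q}\ \sup_{F\text{ atomless}}\mathbb E\,|U-(1-\alpha)|,$$

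$$\Delta=\min\Big\{1,\ \sqrt{\frac nm}+\mathbf 1\{k\nmid n\}\Big(\frac1{\sqrt n}+\sqrt{\frac{k}{n\log M}}\Big)\Big\}.$$

Our main result, Theorem 4.2, is that $R_\alpha$ has order $\Delta$. The setting of Anonymous (2026) is $k=1$. When $k\mid n$, both bounds follow from standard arguments. Our contribution is the case $k\nmid n$.

## 2 RELATED WORKS

Sample-conditional coverage for one test point is studied by Vovk (2012) and Duchi (2025), and under clustering by Noonan (2026). Lee et al. (2024) give distribution-free bounds for sums and other monotone functions of a test batch. All these methods use individual calibration scores.

The closest statistical work recovers a summand distribution from sums. Linton & Whang (2002), Meister (2007) and Duval & Kappus (2017) estimate densities from grouped data, under smoothness assumptions and conditions on the characteristic function. Buchmann & Grübel (2003) and Neumann & Reiß (2009) treat compound Poisson and Lévy laws. Logarithmic rates already occur in the latter work, and Duval (2014) shows that heavy aggregation can make a compound Poisson law impossible to estimate. Taking the logarithm of a characteristic function, as we do, is standard in this literature. Our target is a different convolution power, and our rate is uniform over all atomless laws and all $(M,k,n)$. We know of no earlier result of this kind.

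Convolution roots need not be unique (Feller, 1971; Prokhorov & Ushakov, 2002), and Proposition 4.1(a) uses the classical Poisson summation device behind such examples. Assumption-free bounds for convolutions belong to the tradition of Kolmogorov, Arak and Zaitsev; see Götze & Zaitsev (2018). Lemma A.1 is a quantitative relative of the idempotent theorem (Cohen, 1960). Green & Konyagin (2009) study a harder analogue modulo a prime, where our continuity argument is unavailable.

## 3 CALIBRATING A NEW GROUP SIZE FROM GROUP SCORES

Write $n=jk+s$ with $0\le s<k$. The factor $F^{jk}$ can be estimated by adding observed scores. For the remainder $F^s$, we fit a law whose $k$-th power matches the data. This fit need not be close to $F$.

**Algorithm 1** (for $n\le m$).

1. Let $\tilde H$ be the empirical law of the $\lfloor M/j\rfloor$ sums over disjoint blocks of $j$ observed scores. If $j=0$, set $\tilde H=\delta_0$.
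2. Let $\tilde G$ be the empirical law of $V_1,\dots,V_M$. Enumerate the finite rational mixtures of uniform laws on rational intervals. Let $\tilde F$ be the first for which $\|\tilde F^k-\tilde G\|_K$ is within $M^{-1/2}$ of the infimum over this family.
3. Return the $(1-\alpha)$-quantile of $\tilde H\tilde F^s$.

The algorithm establishes the statistical rate. We make no claim about its running time, and our constants are large.

**Stability of convolution powers.** The following theorem explains why any good fit suffices.

**Theorem 3.1.** Let $F_1,F_2$ be arbitrary laws on $\mathbb R$ with $\|F_1^k-F_2^k\|_K\le\varepsilon$, where $0<\varepsilon\le1/2$. For every $n=jk+s\ge1$ with $0\le s<k$,

$$\|F_1^{jk}(F_1^s-F_2^s)\|_K\le C\Big(\varepsilon^{3/4}+\frac1{\sqrt n}+\sqrt{\frac k{n\log(1/\varepsilon)}}\Big).$$

The same bound plus $j\varepsilon$ holds for $\|F_1^n-F_2^n\|_K$.

Appendix B contains the proof, which has two main difficulties. First, Kolmogorov closeness makes characteristic functions close only at most frequencies, so their logarithms could change branch on the exceptional set. Lemma A.1 controls this. Second, a law may spread over arbitrarily many scales, so Fourier errors cannot be summed scale by scale. Lemma A.2 avoids that sum.

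**Proposition 3.2.** For $n\le m$ and every atomless $F$, Algorithm 1 satisfies $\mathbb E|U-(1-\alpha)|\le C\Delta$.

**Marginal coverage.** Adding suitable noise to the threshold preserves this bound and removes the two slow terms from the marginal error.

**Proposition 3.3.** Let $n\le m$ and $k\nmid n$. There is a randomized rule such that, for every atomless $F$,

$$\mathbb E|U-(1-\alpha)|\le C\Delta,\qquad|\mathbb EU-(1-\alpha)|\le C\big(\sqrt{n/m}+M^{-1/3}\big).$$

Both propositions are proved in Appendix B.3.

## 4 THE GROUP SIZE'S IMPACT ON CONDITIONAL COVERAGE

**Indistinguishable score laws.** Suppose one score law lives on $\mathbb Z$ and another on $\mathbb Z+1/k$. Sums of $k$ scores are integers under both. Sums of $n$ scores have disjoint supports unless $k\mid n$. The next proposition makes the former sums indistinguishable while keeping the latter concentrated.

**Proposition 4.1.** For all $k,M\ge2$, each of the following is satisfied by some pair of laws $F_1$ on $\mathbb Z$ and $F_2$ on $\mathbb Z+1/k$:

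(a) $F_1^k=F_2^k$ and $\operatorname{Var}(F_1)\le C$;

(b) $\|F_1^k-F_2^k\|\le1/(4M)$ and $\operatorname{Var}(F_1)\le C(\log M)/k$.

In Appendix C we construct these pairs, smooth their atoms, and move the disagreement to the level $1-\alpha$. This gives the main result.

**Theorem 4.2.** For all integers $M\ge2$, $k,n\ge1$ and all $\alpha\in(0,1)$,

$$\boxed{c\,\alpha(1-\alpha)\,\Delta\ \le\ R_\alpha(M,k,n)\ \le\ C\Delta.}$$

The lower bound holds even if $F$ is restricted to atomless laws with bounded support in $(0,\infty)$.

Every law on $(0,\infty)$ is the law of the negative log-probability score of some binary classifier. The lower bound therefore applies to the score used by Anonymous (2026).

**Impact of the number of folds.** The infimum defining $R_\alpha$ allows any number of bootstrap samples and folds. For $k=1$ and $n\le m$, the worst-case mean squared coverage error of every rule is at least of order $n/m$. When $k\nmid n$, it is also at least of order $1/n$, however large $M$ is.

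**Impact of divisibility.** Fix $\alpha$. At $n=k$ and $n=2k$, error $\epsilon$ requires $\Theta(\epsilon^{-2})$ calibration groups. At every size strictly between them, a small error $\epsilon$ is unattainable if $k\ll\epsilon^{-2}$. If $k\gg\epsilon^{-2}$, it requires $\exp(\Theta(\epsilon^{-2}))$ groups.

These are worst-case statements. The hard laws are close to lattice laws, and smoothness assumptions may permit faster rates.

## REFERENCES

Anonymous. Quantile merging for bootstrapped transductive conformal prediction. Submission to ICLR 2027, 2026.

A. Behboodi, A. Correia, F. V. Massoli, and C. Louizos. Fundamental bounds on the efficiency–confidence trade-off for transductive conformal prediction. arXiv:2509.04631, 2025.

B. Buchmann and R. Grübel. Decompounding: an estimation problem for Poisson random sums. *Ann. Statist.*, 31, 2003.

P. J. Cohen. On a conjecture of Littlewood and idempotent measures. *Amer. J. Math.*, 82, 1960.

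J. Duchi. Sample-conditional coverage in split-conformal prediction. *NeurIPS*, 2025.

C. Duval. When is it no longer possible to estimate a compound Poisson process? *Electron. J. Stat.*, 8, 2014.

C. Duval and J. Kappus. Nonparametric adaptive estimation for grouped data. *J. Statist. Plann. Inference*, 182, 2017.

C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 9, 1968.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.

F. Götze and A. Yu. Zaitsev. Rare events and Poisson point processes. arXiv:1802.06638, 2018.

B. Green and S. Konyagin. On the Littlewood problem modulo a prime. *Canad. J. Math.*, 61, 2009.

Y. Lee, E. Tchetgen Tchetgen, and E. Dobriban. Batch predictive inference. arXiv:2409.13990, 2024.

O. Linton and Y.-J. Whang. Nonparametric estimation with aggregated data. *Econometric Theory*, 18, 2002.

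P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1990.

A. Meister. Optimal convergence rates for density estimation from grouped data. *Statist. Probab. Lett.*, 77, 2007.

M. H. Neumann and M. Reiß. Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli*, 15, 2009.

A. Noonan. The exceedance design effect: effective sample size for thresholds under clustering. arXiv:2608.21262, 2026.

A. V. Prokhorov and N. G. Ushakov. On the problem of reconstructing a summands distribution by the distribution of their sum. *Theory Probab. Appl.*, 46, 2002.

V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.

V. Vovk. Transductive conformal predictors. *AIAI*, 2013.

## A TWO LEMMAS ON FOURIER TRANSFORMS

### A.1 Nearly integer-valued transforms

**Lemma A.1.** Let $u=\hat w$ be real and odd, where $w$ is a complex measure with $\|w\|\le N$ and $N\ge1$. Suppose $\int_{-2}^2\operatorname{dist}(u,\mathbb Z)^2dt\le\delta$, where $0<\delta\le1/e$. Then

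$$\int_{-1}^1u^2\,dt\le e^{CN}\delta\log(1/\delta).$$

*Proof.* Let $z(t)$ be the integer nearest to $u(t)$, with ties rounded towards zero, so that $z$ is odd. Put $\lambda=\log(1/\delta)$ and $\chi(t)=e^{-\lambda(|t|-1)_+}$. In this proof, $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to the measure $\chi\,dt$. We have $\|u-z\|_2^2\le2\delta$. Translation by $0<h\le1/(2\lambda)$ increases either norm by a factor of at most 2.

Write $\nabla_hf=f(\cdot+h)-f$ and $D(h)=\|\nabla_hz\|_1$. Then $D$ is continuous, $D(0)=0$, and $D(h)\le3D(h/2)$ for $h\le1/(2\lambda)$.

Fix $0<h_0\le1/(2\lambda)$ with $D(h_0)>0$. The intermediate value theorem gives shifts $0<h_{i+1}\le h_i/2$ with

$$D_i:=D(h_i)=3^{-i}D(h_0).$$

Let $J$ be the number of indices $i\ge0$ with $D_i\ge72\delta$. We show that $J\le100N$.

Set $\sigma_i=\operatorname{sgn}(\nabla_{h_i}z)$. Since $z$ is integer-valued, $\|\sigma_i\|_2^2=\|\sigma_i\|_1\le D_i$. Define

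$$K_i(y)=D_i^{-1}\Big|\int\sigma_i(t)\chi(t)e^{\mathrm iyt}dt\Big|\le1,\qquad x_i(y)=|e^{\mathrm iyh_i}-1|\le2.$$

By Cauchy–Schwarz,

$$D_i=\int\sigma_i\,(\nabla_{h_i}z)\,\chi\,dt\le\Big|\int\sigma_i\,(\nabla_{h_i}u)\,\chi\,dt\Big|+3\sqrt{2\delta D_i}.$$

For $i<J$, the last term is at most $D_i/2$. Substituting $u=\hat w$ gives

$$\frac12\le\int x_iK_i\,d|w|\qquad(i<J).\tag{1}$$

The sign function is 1-Lipschitz on $\mathbb Z$. Hence, for $l\ge i$,

$$x_lK_iD_i\le\int|\nabla_{h_l}(\sigma_i\chi)|\,dt\le\|\nabla_{h_i}\nabla_{h_l}z\|_1+(e^{\lambda h_l}-1)D_i\le3D_l+2^{-l}D_i.$$

It follows that $x_lK_i\le4\cdot2^{-(l-i)}$.

Fix $y$ and an integer $p\ge0$. Consider the indices $i<J$ with $2^{-p}<x_i(y)\le2^{1-p}$, and let $l$ be the largest of them. Each such index has $x_i\le2x_l$, so

$$x_iK_i\le\min\{2^{1-p},\,8\cdot2^{-(l-i)}\}\le4\cdot2^{-p/2}\,2^{-(l-i)/2}.$$

Summing over $i$ and $p$ gives $\sum_{i<J}x_i(y)K_i(y)\le50$ for every $y$. By (1), $J\le100N$. Therefore $D(h_0)\le72\cdot3^{100N}\delta$.

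Any $h\in(0,2]$ is a sum of $\lceil4\lambda\rceil$ admissible shifts, and $\chi=1$ on $[-1,1]$. Thus $\int_{-1}^{1-h}|\nabla_hz|\,dt\le e^{CN}\lambda\delta$. Integrating over $h$ and using $\int_{-1}^1z=0$, we get

$$2\int_{-1}^1|z|\,dt\le\iint_{[-1,1]^2}|z(t)-z(t')|\,dt\,dt'\le e^{CN}\lambda\delta.$$

Finally, $u^2\le2(N+1)|z|+2(u-z)^2$. □

### A.2 From all scales to the Kolmogorov norm

**Lemma A.2.** Let $A$ be a real signed measure with a density and $\|A\|\le B$. Suppose $T^{-1}\int_{-T}^T|\hat A|\,dt\le\eta$ for all $T>0$. Then

$$\|A^2\|_K\le CB\eta\log(2+B/\eta).$$

*Proof.* By homogeneity, take $B=1$. For an interval $I$ of length $a$, let $\vartheta_I$ be the symmetric tent of height 1 on $I$. Since $|\hat\vartheta_I(t)|\le Ca/(1+a^2t^2)$, Fourier inversion and a dyadic decomposition give $|\int\vartheta_I\,dA|\le C\eta$.

Fix $q$, and let $A'$ be the image of $A$ under $y\mapsto q-y$. It obeys the same tent bound, and

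$$A^2((-\infty,q])=\iint\mathbf 1\{y<z\}\,dA(y)\,dA'(z).$$

For $x\in\mathbb R$ and $a>0$, let $I=(x-a,x]$ and $I'=(x,x+a]$. The measure $d\rho=a^{-2}dx\,da$ is invariant under translations and dilations. Consequently,

$$\int\vartheta_I(y)\vartheta_{I'}(z)\,d\rho=c'\,\mathbf 1\{y<z\},\qquad\int\mathbf 1_I(y)\mathbf 1_{I'}(z)\,d\rho=(2\log2)\,\mathbf 1\{y<z\},$$

where $0<c'\le2\log2$. With $\mu=|A|+|A'|$,

$$\Big|\int\vartheta_I\,dA\int\vartheta_{I'}\,dA'\Big|\le\min\{C\eta,\mu(I)\}\min\{C\eta,\mu(I')\}\le\mu(I)\mu(I')\min\Big\{1,\frac{2C\eta}{\mu(I\cup I')}\Big\}.$$

If $y\in I$ and $z\in I'$, then $\mu(I\cup I')\ge\mu([y,z])$. Integrating in $\rho$ and using both identities gives

$$|A^2((-\infty,q])|\le C\iint_{y<z}\min\Big\{1,\frac{C\eta}{\mu([y,z])}\Big\}d\mu(y)\,d\mu(z)\le C\int_0^2\min\{1,C\eta/u\}\,du.$$

The last step holds because $\mu$ is atomless with mass at most 2. The final integral is at most $C\eta\log(2+1/\eta)$. □

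## B PROOFS FOR SECTION 3

We use two published inequalities.

- **Esseen (1968).** For independent $X,X'\sim F$,
$$Q(F^n,\tau)\le C\big(n\,\mathbb E\min\{1,(X-X')^2/\tau^2\}\big)^{-1/2}.$$
- **DKW (Massart, 1990).** The empirical law of $M$ i.i.d. observations is at Kolmogorov distance more than $x$ from their law with probability at most $2e^{-2Mx^2}$.

Let $\kappa$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and $\hat\kappa$ vanishes outside $[-1,1]$. Let $\xi\sim\kappa*\kappa$, and let $J_\tau$ be the law of $\tau\xi$. Put

$$\Psi_F(\tau)=k\,\mathbb E\min\{1,(X-X')^2/\tau^2\}.$$

For atomless $F$, this function is continuous and nonincreasing, with limits $k$ at zero and $0$ at infinity.

### B.1 Stability after smoothing

**Proposition B.1.** There are absolute constants $c_1,\varepsilon_0\in(0,1)$ with the following property. Let $F_1,F_2$ be atomless with $\|F_1^k-F_2^k\|_K\le\varepsilon$, where $0<\varepsilon\le\varepsilon_0$. Put $L=\min\{k,\log(1/\varepsilon)\}$, and choose $\tau$ with $\Psi_{F_2}(\tau)=c_1L$. Then, for $0\le s<k$ and $n\ge1$,

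$$\|(F_1^s-F_2^s)J_\tau\|_K\le C\varepsilon^{3/4},\qquad Q(F_1^n,\tau)\le C\sqrt{k/(nL)}.$$

*Proof.* Put $\Lambda=c_0L$. The constants $C$ in Steps 1–3 do not depend on $c_0$. We take $c_0$ small enough for Step 1, and so that each factor $e^{C\Lambda}$ below is at most $\varepsilon^{-1/8}$. We then take $\varepsilon_0\le1/e$ small. In particular, $\Lambda\ge c_0$.

In Steps 1–3, $\tau$ is *any* scale with $\Psi_{F_1}(\tau),\Psi_{F_2}(\tau)\le\Lambda$. Rescale so that $\tau=1$.

**Step 1: logarithms.** For functions on $[-2,2]$, let $\|f\|_{\mathcal A}=\inf\{\|w\|:\hat w=f\text{ on }[-2,2]\}$. This is a Banach algebra norm that dominates the supremum norm. A smooth cutoff gives a real measure $\omega$ with $\hat\omega(t)=\mathrm it$ on $[-2,2]$. The exponential series then gives $\|e^{\mathrm iyt}-1-\mathrm iyt\|_{\mathcal A}\le Cy^2$ for $|y|\le1$. Also, $\|e^{\mathrm iyt}\|_{\mathcal A}=1$ for all $y$.

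Let $X\sim F_i$. By Fubini's theorem, some $a$ satisfies $\mathbb E\min\{1,(X-a)^2\}\le\Lambda/k$. Put $d=\mathbb E[X-a;\,|X-a|\le1]$, so that $d^2\le\Lambda/k$. Splitting according to whether $|X-a|\le1$ gives

$$\|e^{-\mathrm iat}\hat F_i-1-\mathrm idt\|_{\mathcal A}\le C\Lambda/k.$$

Hence $\|e^{-\mathrm i(a+d)t}\hat F_i-1\|_{\mathcal A}\le C\Lambda/k\le1/2$. The logarithmic series yields

$$\hat F_i(t)=\exp\big((\mathrm ib_it+\hat w_i(t))/k\big)\quad(|t|\le2),\qquad b_i\in\mathbb R,\quad\|w_i\|\le C\Lambda.\tag{2}$$

By conjugate symmetry, we may replace $w_i$ by its real part.

Put $b=b_1-b_2$, $w=w_1-w_2$ and $v(t)=\mathrm ibt+\hat w(t)$. Choose $N=C(1+\Lambda)\ge\max\{1,\|w\|\}$.

**Step 2: the logarithms are close.** Let $D=F_1^k-F_2^k$ and $0<T\le1$. The function $x\mapsto D((x,x+1/T])$ is bounded by $2\varepsilon$ and has $L^1$ norm at most $2/T$. Its Fourier transform has modulus $|\hat D(t)|\,|2\sin(t/2T)/t|$. By Plancherel's theorem,

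$$\int_{-2}^2|\hat D(Tt)|^2dt\le C\varepsilon.$$

By (2), $|e^v-1|\le e^{C\Lambda}|\hat D|$ on $[-2,2]$. Every complex $z$ satisfies $\operatorname{dist}(z,2\pi\mathrm i\mathbb Z)\le C(1+|\operatorname{Re}z|)\,|e^z-1|$. Therefore

$$\int_{-2}^2\operatorname{dist}(v(Tt),2\pi\mathrm i\mathbb Z)^2dt\le Ce^{C\Lambda}\varepsilon.\tag{3}$$

Suppose $|b|T\le4N$. On $[-2,2]$, the function $v(Tt)$ is the transform of a real measure of norm at most $CN$, namely $bT\omega$ plus a dilation of $w$. Apply Lemma A.1 to the imaginary part of this transform divided by $2\pi$, and use (3) for the real part. This gives

$$\int_{-1}^1|v(Tt)|^2dt\le\eta:=Ce^{C\Lambda}\varepsilon\log(1/\varepsilon).\tag{4}$$

If $|b|>4N$, take $T=4N/|b|$. Then $|v(Tt)|\ge2N-N\ge1$ for $t\in[1/2,1]$, which contradicts (4) for small $\varepsilon_0$. Thus $|b|\le4N$, and (4) holds for all $T\le1$. Replace $w$ by $w+b\omega$, so that $v=\hat w$ on $[-2,2]$ and $\|w\|\le C(1+\Lambda)$.

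**Step 3: return to distribution functions.** Let $A=w*w*\kappa$. By (4) and the support of $\hat\kappa$, we have $T^{-1}\int_{-T}^T|\hat A|\le\eta$ for every $T>0$. Lemma A.2 gives

$$\|A^2\|_K\le Ce^{C\Lambda}\varepsilon\log^2(1/\varepsilon).$$

Put $\theta=s/k$. Let $P$ be the quadratic Taylor polynomial at zero of $(e^{\theta z}-1)/(e^z-1)$. Its coefficients are bounded uniformly in $\theta\in[0,1]$, and

$$e^{\theta z}-1=(e^z-1)P(z)+z^4\zeta(z)$$

for an entire function $\zeta$. Their power series show that $\|P(w)\|+\|\zeta(w)\|\le Ce^{C\Lambda}$. Comparing Fourier transforms by means of (2) gives the identity of measures

$$(F_1^s-F_2^s)J_1=F_2^s\big[D\,\delta_{-b_2}\exp(-w_2)\,P(w)\,J_1+A^2\zeta(w)\big].$$

Its Kolmogorov norm is at most $Ce^{C\Lambda}\varepsilon\log^2(1/\varepsilon)\le C\varepsilon^{3/4}$.

We also compare the two dispersions. Since $|\hat F_i|\ge1/2$ on $[-1,1]$,

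$$-k\int_{-1}^1\log|\hat F_i|\,dt\ \asymp\ k\int_{-1}^1(1-|\hat F_i|^2)\,dt\ \asymp\ \Psi_{F_i}(1).$$

The second comparison uses $1-(\sin x)/x\asymp\min\{1,x^2\}$. By (4), the left sides for $i=1,2$ differ by at most $\sqrt{2\eta}$. So there is an absolute $C_1\ge1$ with

$$\Psi_{F_1}(\tau)\le C_1(\Psi_{F_2}(\tau)+\sqrt\eta),\qquad\Psi_{F_2}(\tau)\le C_1(\Psi_{F_1}(\tau)+\sqrt\eta).\tag{5}$$

**Step 4: the prescribed scale.** Set $c_1=c_0/(4C_1)$, and take $\varepsilon_0$ so small that $\sqrt\eta\le c_0/(8C_1^2)$. Let $\tau$ be as in the statement.

If $\Psi_{F_1}(\tau)>\Lambda$, some $\tau'>\tau$ has $\Psi_{F_1}(\tau')=\Lambda$. Then (5) at $\tau'$ gives $\Lambda\le\Lambda/4+\Lambda/8$, which is false. Steps 1–3 therefore apply at $\tau$ and prove the first claim. By (5), $\Psi_{F_1}(\tau)\ge\Lambda/(8C_1^2)$, so Esseen's inequality proves the second. □

### B.2 Proof of Theorem 3.1

The bound is trivial for $\varepsilon>\varepsilon_0$. We may also assume that both laws are atomless. Indeed, convolving them with a small Gaussian preserves the hypothesis, and Kolmogorov distance is lower semicontinuous under weak convergence.

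Let $H_1=F_1^n$, $H_2=F_1^{jk}F_2^s$ and $d=\|H_1-H_2\|_K$. Take $\tau$ from Proposition B.1, and an absolute $a$ with $\mathbb P(|\xi|\le a)\ge3/4$. Consider a point where $|H_1-H_2|$ nearly attains $d$. By monotonicity, on one side of this point there is an interval of length $2a\tau$ on which the difference, taken with the appropriate sign, drops by at most $Q(H_1,2a\tau)$. Evaluating the smoothed difference at the midpoint gives

$$\|(H_1-H_2)J_\tau\|_K\ge d/2-Q(H_1,2a\tau).$$

Since $Q(H_1,2a\tau)\le(1+2a)Q(H_1,\tau)$, Proposition B.1 bounds $d$ as claimed. The last assertion follows from $\|F_1^{jk}-F_2^{jk}\|_K\le j\varepsilon$. □

### B.3 Proofs of Propositions 3.2 and 3.3

Since $F^n$ is continuous, Algorithm 1 satisfies

$$|U-(1-\alpha)|\le\|\tilde H\tilde F^s-F^n\|_K\le\|\tilde H-F^{jk}\|_K+\|F^{jk}(F^s-\tilde F^s)\|_K.$$

By DKW, the first term has expectation at most $C\sqrt{j/M}\le C\sqrt{n/m}$. This settles the case $s=0$.

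Let $s>0$. The inequality of arithmetic and geometric means gives

$$\Delta\ge\min\{1,(M\log M)^{-1/4}\}\ge cM^{-1/3}.\tag{6}$$

Both propositions are therefore trivial for bounded $M$, and we assume $M$ is large.

Put $\varepsilon=3\sqrt{(\log M)/M}$. The family in Algorithm 1 approximates $F$ arbitrarily well in Kolmogorov distance. By DKW, with probability at least $1-2/M$,

$$\|\tilde F^k-F^k\|_K\le2\|\tilde G-F^k\|_K+M^{-1/2}\le\varepsilon.\tag{7}$$

We have $\log(1/\varepsilon)\ge(\log M)/3$ and $\varepsilon^{3/4}+2/M\le CM^{-1/3}$. Theorem 3.1 and (6) now prove Proposition 3.2.

For Proposition 3.3, choose $\tau$ with $\Psi_{\tilde F}(\tau)=c_1\min\{k,\log(1/\varepsilon)\}$. Choose $q_0$ with $(\tilde H\tilde F^sJ_\tau)(q_0)=1-\alpha$. Return $\tilde q=q_0-\tau\xi$, where $\xi$ is independent of the data. Then $\mathbb E_\xi U=(F^nJ_\tau)(q_0)$. On the event (7), Proposition B.1 gives

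$$|\mathbb E_\xi U-(1-\alpha)|\le\|\tilde H-F^{jk}\|_K+C\varepsilon^{3/4}.$$

On the same event, with $\xi'$ an independent copy of $\xi$,

$$\mathbb E_\xi|U-\mathbb E_\xi U|\le Q(F^n,\tau)\,\mathbb E(1+|\xi-\xi'|)\le C\Delta.$$

Averaging over the data proves both bounds. □

## C PROOFS FOR SECTION 4

### C.1 Proof of Proposition 4.1

(a) Let $P_a=\sum_{x\in\mathbb Z+a}\kappa(x)\delta_x$. Poisson summation gives

$$\hat P_a(t)=\sum_{l\in\mathbb Z}\hat\kappa(t+2\pi l)e^{-2\pi\mathrm ila},$$

which equals $\hat\kappa(t)$ for $|t|\le\pi$. In particular, $P_a$ is a probability law. Take $F_1=P_0$ and $F_2=P_{1/k}$. Their $k$-th powers live on $\mathbb Z$ and have the same transform on $[-\pi,\pi]$, so they coincide. The variance of $P_0$ is a finite absolute constant.

(b) Fix a smooth, odd, $2\pi$-periodic function $S$ with $S(t)=t$ on $[-\pi/2,\pi/2]$. Write $S(t)=\sum_{l\ge1}a_l\sin(lt)$, so that $\sum l^2|a_l|<\infty$. For $\beta\ge1$, put

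$$\psi(t)=\beta(\cos t-1)+\sum_{l\ge1}|a_l|(\cos(lt)-1).$$

Both $\psi$ and

$$\psi+\mathrm iS=\beta(\cos t-1)+\sum_{l\ge1}|a_l|\big(e^{\mathrm i\operatorname{sgn}(a_l)lt}-1\big)$$

are exponents of compound Poisson laws on $\mathbb Z$. Hence

$$\hat F_1=e^{(\psi+\mathrm iS)/k},\qquad\hat F_2=e^{(\psi+\mathrm it)/k}$$

define laws on $\mathbb Z$ and $\mathbb Z+1/k$, with $\operatorname{Var}(F_1)\le C\beta/k$.

The measure $F_1^k-F_2^k$ lives on $\mathbb Z$ and has transform $f=e^\psi(e^{\mathrm iS}-e^{\mathrm it})$. This vanishes on $[-\pi/2,\pi/2]$. On the rest of $[-\pi,\pi]$ we have $\psi\le-\beta$, so $|f|+|f'|\le C\beta e^{-\beta}$. Cauchy–Schwarz and Parseval's identity give

$$\|F_1^k-F_2^k\|\le C\Big(\int_{-\pi}^\pi(|f|^2+|f'|^2)\,dt\Big)^{1/2}\le C\beta e^{-\beta}.$$

Take $\beta$ to be a large constant multiple of $\log M$. □

### C.2 Proof of Theorem 4.2

The upper bound is Proposition 3.2 when $n\le m$. Otherwise $\Delta=1$ and it is trivial.

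For the lower bound, we use Le Cam's two-point argument. Suppose two score laws satisfy

$$|F_1^n(q)-(1-\alpha)|+|F_2^n(q)-(1-\alpha)|\ge\gamma\quad\text{for every }q,\tag{8}$$

and their data distributions differ by at most $1/2$ on every event. Integrating (8) against the common part of the two data distributions shows that every rule has risk at least $\gamma/4$ under one of them.

**The term $\sqrt{n/m}$.** Put $d=\min\{1,\sqrt{n/m}\}$, $\pi_1=\alpha/(4n)$ and $\pi_2=(1+d)\pi_1$. Let $F_i$ be the law of $W+2Z_i$, where $W\sim\mathrm{Unif}[0,1/n]$ and $Z_i\sim\mathrm{Bernoulli}(\pi_i)$ are independent.

Suppose the error of $q$ under $F_2$ is at most $\alpha(1-\alpha)/4$. Then $q<2$, because $F_2^n(2)\ge1-\alpha/2$. For $q<2$, we have $F_i^n(q)=(1-\pi_i)^nH_0(q)$ with a common CDF $H_0$. Thus

$$F_1^n(q)-F_2^n(q)\ge n(\pi_2-\pi_1)F_2^n(q)\ge\tfrac3{16}\alpha(1-\alpha)d.$$

So (8) holds with $\gamma=\alpha(1-\alpha)d/8$. Even when all $m$ individual scores are observed, the Kullback–Leibler divergence is at most $m\pi_1d^2/(1-\pi_1)\le1/3$. Pinsker's inequality gives the required closeness.

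**The terms for $k\nmid n$.** Take either pair from Proposition 4.1 and write $H_i=F_i^n$. By Chebyshev's inequality, $H_1$ has an atom at some integer $x$, of mass

$$a\ge c\,(1+n\operatorname{Var}(F_1))^{-1/2}.$$

The law $H_2$ lives on $\mathbb Z+n/k$, so it has no mass within $h=1/(2k)$ of $x$. Choose

$$y\in\{H_1(x-)+a/4,\ H_1(x-)+3a/4\}\quad\text{with}\quad|y-H_2(x)|\ge a/4.$$

Under both laws, add an independent variable $W\pm BZ$ to each individual score. Here $W\sim\mathrm{Unif}[0,h/n]$, and $Z$ is an independent Bernoulli variable with $\mathbb P(Z=0)^n=p$. The sign, the value $p$ and an affine map $\ell$ are chosen as follows.

- If $y\ge1-\alpha$, use the plus sign, $p=(1-\alpha)/y$ and $\ell(u)=pu$.
- Otherwise, use the minus sign, $p=\alpha/(1-y)$ and $\ell(u)=1-p+pu$.

In both cases, $\ell(y)=1-\alpha$ and $\alpha(1-\alpha)\le p\le1$. The new score laws are atomless. Let $H_i^*$ be their $n$-th powers. As $B\to\infty$,

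$$H_1^*(x)\to\ell(H_1(x-))\le1-\alpha-pa/4,\qquad H_1^*(x+h)\to\ell(H_1(x))\ge1-\alpha+pa/4.$$

Both $H_2^*(x)$ and $H_2^*(x+h)$ tend to $\ell(H_2(x))$, which is at distance at least $pa/4$ from $1-\alpha$.

Fix a large $B$. By monotonicity, every $q\notin[x,x+h]$ has error at least $pa/6$ under the first law. Every $q\in[x,x+h]$ has error at least $pa/6$ under the second. Adding common noise cannot increase total variation, so the two data distributions differ by at most $1/4$ on every event.

Now condition both score laws on a sufficiently large bounded interval. Then (8) holds with $\gamma=pa/8$, and the data distributions differ by at most $1/2$. Pairs (a) and (b) give, respectively,

$$R_\alpha\ge\frac{c\,\alpha(1-\alpha)}{\sqrt n},\qquad R_\alpha\ge c\,\alpha(1-\alpha)\Big(1+\frac{n\log M}k\Big)^{-1/2}.$$

The largest of the applicable lower bounds is at least $c\,\alpha(1-\alpha)\Delta$. All the final laws have bounded support, and a common translation places each pair in $(0,\infty)$. □
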